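\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{example}{Example}
\numberwithin{equation}{section}

\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\btau}{\boldsymbol\tau}
\newcommand{\ones}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Bounds on Mixing Times for Additive Reversibilizations of Non-Reversible Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dirichlet spectral gap of a Markov kernel $P$ is the spectral gap of its additive reversibilization, $P_a=\frac12(P+P^\star)$. We ask how much of the convergence of $P$ in total variation is inherited by $P_a$. Among $N\times N$ doubly stochastic matrices with mixing time at most $m$, we show that the largest mixing time of $P_a$ has order
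\[
\min\Big\{mN,\ \min_{0\le j\le m}\big(j^2\log(2+N/m)+2^{m-j}\big)\Big\}
\]
for all $m\ge1$ and $N\ge 2$. Thus, while non-reversibility improves relaxation times at most quadratically, it can improve mixing times exponentially. The exponential separation occurs even for random walks on finite groups and for linear Gaussian systems. We also show that if $P$ is $V$-uniformly geometrically ergodic, then $P_a$ converges at rate $\exp(-cn^{1/3})$, and that the exponent $1/3$ is optimal.
\end{abstract}

\section{Introduction}

A non-reversible Markov kernel $P$ is often studied through its additive reversibilization, $P_a=\frac12(P+P^\star)$ \cite{fill}. This is the reversible kernel with the same invariant measure and Dirichlet form as $P$. It is also the usual benchmark for measuring what a sampler gains from non-reversibility.

Lamperski \cite{lamperski} showed that the spectral gap of $P_a$, called the Dirichlet spectral gap of $P$, bounds the stability margin of temporal difference learning. To transfer properties from $P$ to $P_a$, that work uses the inequality
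\begin{equation}\label{eq:crude}
P_a^m(x,\cdot)\ge 2^{-m}P^m(x,\cdot),
\end{equation}
which keeps one of the $2^m$ terms in the expansion of $P_a^m$. It also gives a $V$-uniformly geometrically ergodic chain, adapted from \cite{haggstrom}, for which $P_a$ has no spectral gap. These results lead to the question studied here. If $P$ converges quickly, how slowly can $P_a$ converge? In particular, does the exponential loss in \eqref{eq:crude} ever occur?

For spectral quantities, the loss is at most quadratic. If $P$ has mixing time $m$, then the gap of $P_a$ is at least of order $m^{-2}$. See \cite{dyer} or Theorems 1.3 and 1.4 of \cite{chatterjee}, and see \cite{eberle,xu} for recent work on non-reversible relaxation times. On a finite space with invariant measure $\mu$, it follows that the lazy version of $P_a$ mixes in $O(m^2\log(1/\mu_{\min}))$ steps. Chen, Lov\'asz, and Pak \cite{clp} proved a square-root limit of the same type on the speed-up from lifting, and quadratic speed-ups are attained in \cite{clp,dhn}. These results do not decide whether the mixing time of $P_a$ is bounded by a polynomial in $m$ alone, and we are not aware of earlier work which does.

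This paper makes three contributions. The main one, Proposition~\ref{prop:main}, determines the worst-case mixing time of $P_a$ over doubly stochastic matrices, up to universal constants, for every mixing time $m$ and every number of states $N$. It shows that the logarithm in $m^2\log N$ is necessary over a doubly exponential range of $N$, after which the worst case levels off at $2^m$. Its proof requires new upper bounds at both ends of that range, as well as a matching construction. Second, for chains which are exactly stationary after $m$ steps, we find the exact worst-case distance of $P_a^n$ from stationarity. It is the probability that $n$ coin tosses have no run of length $m$, and it is approached by random walks on groups and by linear Gaussian systems. Third, we prove that $V$-uniform geometric ergodicity of $P$ forces $P_a$ to converge at rate $\exp(-cn^{1/3})$, and that the example of \cite{lamperski} attains the exponent.

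Section~\ref{sec:background} collects definitions. Section~\ref{sec:upper} proves the upper bounds on mixing times, and Section~\ref{sec:lower} shows that they are sharp. Section~\ref{sec:geometric} treats $V$-uniformly geometrically ergodic chains, and Section~\ref{sec:conclusion} concludes.

\paragraph*{Notation}
Random variables are written in bold. Logarithms are natural unless a base is shown. We write $A\lesssim B$, or $B\gtrsim A$, if $A\le CB$ for a universal constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. All functions are real-valued.

\section{Reversibilizations and Mixing Times}\label{sec:background}

Throughout, $\cX$ is a standard Borel space and $P$ is a Markov kernel on $\cX$ with invariant probability measure $\mu$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, and $\var$ refer to $L^2(\mu)$. We fix a Markov kernel $P^\star$ which represents the adjoint of $P$, and set $P_a=\frac12(P+P^\star)$. If $P$ is a doubly stochastic matrix, then $\mu$ is taken to be uniform, so that $P^\star=P^\top$.

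For a kernel $Q$ which preserves $\mu$, the \emph{Dirichlet form} and the \emph{Dirichlet spectral gap} are
\[
\cE_Q(f)=\langle f,(I-Q)f\rangle=\frac12\iint\mu(dx)Q(x,dy)(f(x)-f(y))^2,
\qquad
\gap(Q)=\inf_{0<\var(f)<\infty}\frac{\cE_Q(f)}{\var(f)}.
\]

For a signed measure $\sigma$, let $\|\sigma\|_1=|\sigma|(\cX)$ and $\|\sigma\|_{\TV}=\frac12\|\sigma\|_1$. The \emph{mixing time} of $Q$ is defined by
\[
d_Q(n)=\sup_{x\in\cX}\|Q^n(x,\cdot)-\mu\|_{\TV},\qquad
\tmix(Q)=\min\{n\ge1: d_Q(n)\le 1/4\}.
\]
Markov kernels do not increase $\|\cdot\|_1$. If $\tmix(P)\le m$, then any two rows of $P^m$ are within $1/2$ in total variation, and Dobrushin's contraction inequality gives
\begin{equation}\label{eq:dobrushin}
\|\sigma P^n\|_1\le\tfrac12\|\sigma\|_1\qquad\text{whenever } \sigma(\cX)=0\text{ and }n\ge m.
\end{equation}

A \emph{word} is a finite sequence, $w$, of the letters $P$ and $P^\star$, and $P_w$ denotes the product of its letters. An \emph{$m$-run} is a string of $m$ consecutive equal letters. Expanding the power gives
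\begin{equation}\label{eq:words}
P_a^n=2^{-n}\sum_{|w|=n}P_w.
\end{equation}

We will use two standard facts about Dirichlet forms.

\begin{lemma}\label{lem:dirichlet}
Let $f\in L^2(\mu)$ and let $Q$ preserve $\mu$.
\begin{enumerate}
\item $\cE_{Q^t}(f)\le t^2\cE_Q(f)$ for all integers $t\ge1$.
\item $\var(f)-\var(P_af)=\|f\|^2-\|P_af\|^2\ge\frac12\cE_{P^2}(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, let $\bx_i$ be a stationary chain with kernel $Q$. Write $f(\bx_t)-f(\bx_0)$ as a sum of $t$ increments and apply the triangle inequality in $L^2$.

For the second, $\|f\|^2-\|P_af\|^2=\cE_{P_a^2}(f)$ because $P_a$ is self-adjoint. By \eqref{eq:words}, this is the average of four non-negative Dirichlet forms, and those of $P^2$ and $(P^\star)^2$ are equal.
\end{proof}

The first item gives $\gap(P)\ge\gap(P^m)/m^2$. So, the factor $2^{-m}$ in the gap bound of \cite[Lemma 4.3]{lamperski} can be avoided. We will see that it cannot be avoided for mixing times.

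\section{Upper Bounds on Mixing Times}\label{sec:upper}

Subsection~\ref{ss:entropy} gives a bound on general state spaces in terms of the entropy of the initial distribution. Subsection~\ref{ss:doubly} gives a second bound, which is needed when the number of states is small relative to the mixing time.

\subsection{Entropy Bounds}\label{ss:entropy}

For a probability measure $\nu=f\mu$, let $H(\nu)=\mu(f\log f)$. Set $H(\nu)=\infty$ if $\nu$ has no density. The next lemma shows that the laws of the chain $P_a$ are, at most times, nearly invariant under $P^2$.

\begin{lemma}\label{lem:entropy}
Let $\nu_t=\nu P_a^t$ and $e_t=\|\nu_t-\nu_tP^2\|_1$. Then $\sum_{t\ge0}e_t^2\le16H(\nu)$.
\end{lemma}

\begin{proof}
Assume that $H(\nu)<\infty$ and let $f$ be the density of $\nu_t$. Then $\nu_{t+1}$ has density $P_af$.

Every integrable random variable $\boldsymbol z\ge0$ satisfies
\[
\bbE[\boldsymbol z\log\boldsymbol z]-\bbE[\boldsymbol z]\log\bbE[\boldsymbol z]\ge\bbE[\boldsymbol z]-\bbE[\sqrt{\boldsymbol z}]^2.
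\]
Indeed, after scaling so that $\bbE[\boldsymbol z]=1$, this follows from $z\log z\ge2(z-\sqrt z)$ and $2(1-u)\ge1-u^2$. Apply this to $f$ under the law $P_a(x,\cdot)$, integrate over $\mu(dx)$, and use Lemma~\ref{lem:dirichlet}:
\[
H(\nu_t)-H(\nu_{t+1})\ge\|\sqrt f\|^2-\|P_a\sqrt f\|^2\ge\tfrac12\cE_{P^2}(\sqrt f).
\]
For bounded $g$, invariance of $\mu$ gives
\[
(\nu_tP^2-\nu_t)g=\iint\mu(dx)P^2(x,dy)(f(x)-f(y))g(y).
\]
Factoring $f(x)-f(y)$ as a difference of squares and using the Cauchy--Schwarz inequality, we get
\[
e_t\le\iint\mu(dx)P^2(x,dy)|f(x)-f(y)|\le2\big(2\cE_{P^2}(\sqrt f)\big)^{1/2}.
\]
Thus $e_t^2\le16(H(\nu_t)-H(\nu_{t+1}))$, and the result follows by summing over $t$.
\end{proof}

Inequality \eqref{eq:crude} amounts to waiting for a run of $m$ letters $P$. When the current law is nearly invariant, a shorter run is enough. This gives a family of bounds which interpolates between $2^m$ and $m^2\log(1/\mu_{\min})$.

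\begin{proposition}\label{prop:upper}
Let $\tmix(P)\le m$. For every probability measure $\nu$ and all integers $0\le j\le m$ and $n\ge1$,
\begin{equation}\label{eq:upper}
\|\nu P_a^n-\mu\|_{\TV}\le\frac{2^{m-j+3}}{n}+4j\sqrt{\frac{H(\nu)}{n}},
\end{equation}
where the last term is omitted if $j=0$. In particular, $\tmix(P_a)\le2^{m+6}$. If $\cX$ is finite and $\mu_{\min}=\min_x\mu(x)>0$, then
\begin{equation}\label{eq:upperFinite}
\tmix(P_a)\le\min_{0\le j\le m}\left(1024\,j^2\log\frac1{\mu_{\min}}+64\cdot2^{m-j}\right).
\end{equation}
\end{proposition}

\begin{proof}
Let $k=m-j$ and $\sigma_t=\nu P_a^t-\mu$. Note that $\|\sigma_t\|_1$ is non-increasing and at most $2$, and that $\|\sigma_t-\sigma_tP^2\|_1=e_t$. Since $k+2j\ge m$, inequality \eqref{eq:dobrushin} gives
\begin{equation}\label{eq:shortRun}
\|\sigma_tP^k\|_1\le\|\sigma_tP^{k+2j}\|_1+\|\sigma_t-\sigma_tP^{2j}\|_1\le\tfrac12\|\sigma_t\|_1+je_t.
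\end{equation}

For $0\le i\le k$, let $W_i$ be the set of words of length $2k+1$ with $P$ in positions $i+1,\ldots,i+k$ and $P^\star$ in position $i+k+1$. These sets are disjoint: if $i<i'\le k$, then the words of $W_{i'}$ have $P$ in position $i+k+1$. The words of $W_i$ contribute
\[
2^{-k-1}P_a^iP^kP^\star P_a^{k-i}
\]
to the expansion \eqref{eq:words} of $P_a^{2k+1}$. The remaining words have total weight $1-(k+1)2^{-k-1}$. Using \eqref{eq:shortRun} at the times $t,\ldots,t+k$ gives
\begin{align*}
\|\sigma_{t+2k+1}\|_1
&\le\big(1-(k+1)2^{-k-1}\big)\|\sigma_t\|_1+2^{-k-1}\sum_{i=0}^k\|\sigma_{t+i}P^k\|_1\\
&\le\big(1-(k+1)2^{-k-2}\big)\|\sigma_t\|_1+2^{-k-1}j\sum_{i=0}^ke_{t+i}.
\end{align*}

Now sum over $0\le t<n$. The differences $\|\sigma_t\|_1-\|\sigma_{t+2k+1}\|_1$ sum to at most $2(2k+1)$. For each $i$, Lemma~\ref{lem:entropy} and the Cauchy--Schwarz inequality give $\sum_{t<n}e_{t+i}\le4\sqrt{nH(\nu)}$. Therefore
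\[
(k+1)2^{-k-2}\,n\|\sigma_n\|_1\le4(k+1)+(k+1)2^{-k+1}j\sqrt{nH(\nu)},
\]
which is \eqref{eq:upper}. The mixing time bounds follow by making each term of \eqref{eq:upper} at most $1/8$ and noting that $H(\delta_x)\le\log(1/\mu_{\min})$.
\end{proof}

\subsection{Doubly Stochastic Matrices}\label{ss:doubly}

The next result is proved by deriving a Nash inequality from a bound on the flow out of level sets. See \cite{ds} for the general method. In this subsection, $|\cdot|_2$ is the Euclidean norm.

\begin{proposition}\label{prop:nash}
Let $P$ be an $N\times N$ doubly stochastic matrix with $\tmix(P)\le m$. For all states $x$ and all $n\ge1$,
\[
|P_a^n(x,\cdot)-\mu|_2^2\le\frac{16m}{n}.
\]
In particular, $\tmix(P_a)\le64mN$ and $H\big(P_a^{m^2}(x,\cdot)\big)\le\log(1+16N/m)$.
\end{proposition}

\begin{proof}
For a matrix $Q$ and a set $A$, let $\partial_Q(A)=\sum_{y\in A,z\notin A}Q(y,z)$. Say that $A$ has $i$ elements. The uniform distribution on $A$ is at total variation distance $1-i/N$ from $\mu$, so \eqref{eq:dobrushin} gives $\partial_{P^{2m}}(A)\ge\frac i2(1-\frac iN)$. A union bound along a stationary path gives $\partial_{P^{2m}}(A)\le m\,\partial_{P^2}(A)$. Double stochasticity implies that $\partial_{P^2}(A)=\partial_{(P^\top)^2}(A)$. Thus, by \eqref{eq:words},
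\begin{equation}\label{eq:cut}
\partial_{P_a^2}(A)\ge\frac12\partial_{P^2}(A)\ge\frac{i(N-i)}{4mN}.
\end{equation}

Let $v_n=|P_a^n(x,\cdot)-\mu|_2^2$. Fix $n\ge0$, set $u=P_a^n(x,\cdot)$, and label the states so that $u_1\ge\cdots\ge u_N$. For $1\le i<N$, let $\Delta_i=u_i-u_{i+1}$, and set
\[
Z=\sum_{i=1}^{N-1}\frac{i(N-i)}N\Delta_i^2.
\]
Since $(u_y-u_z)^2\ge\sum_{y\le i<z}\Delta_i^2$ for $y<z$, inequality \eqref{eq:cut} gives
\[
v_n-v_{n+1}=\sum_{y<z}P_a^2(y,z)(u_y-u_z)^2\ge\frac Z{4m}.
\]

On the other hand, $u-\mu=\sum_i\Delta_i\chi_i$, where $\chi_i=\ones_{\{1,\ldots,i\}}-i/N$. For $i\le k$, the Euclidean inner product of $\chi_i$ and $\chi_k$ is $i(N-k)/N$. So, the Cauchy--Schwarz inequality gives
\[
v_n\le2\sum_k\Delta_k\frac{N-k}N\sum_{i\le k}i\Delta_i
\le2\sum_kk\Delta_k\,\frac{N-k}N\Big(\sum_{i\le k}i\Delta_i^2\Big)^{1/2}
\le2\sqrt Z\sum_kk\Delta_k.
\]
The last sum equals $1-Nu_N\le1$. Hence $v_n-v_{n+1}\ge v_n^2/(16m)$. It follows that $1/v_{n+1}-1/v_n\ge1/(16m)$ as long as $v_{n+1}>0$, and so $v_n\le16m/n$.

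The remaining claims follow from $\|u-\mu\|_{\TV}\le\frac12\sqrt{Nv_n}$ and from Jensen's inequality, which gives $H(u)\le\log(1+Nv_n)$.
\end{proof}

\section{Markov Chains with Slowly Mixing Reversibilizations}\label{sec:lower}

Subsection~\ref{ss:groups} shows that the exponential loss occurs in two familiar classes of chains. Subsection~\ref{ss:flow} gives a different construction, with control on the number of states. Subsection~\ref{ss:main} combines it with Section~\ref{sec:upper} to prove the main result.

\subsection{Random Walks on Groups and Linear Gaussian Systems}\label{ss:groups}

Let $m\ge2$, and let $r_m(n)$ be the fraction of words of length $n$ with no $m$-run. In a uniformly random word, the first $m$-run starts in position $1$ with probability at most $2^{1-m}$, and in any given later position with probability at most $2^{-m}$. Since there are at most $\max\{n-m,0\}$ later positions, $r_m(n)\ge1-n2^{-m}$.

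\begin{proposition}\label{prop:groups}
Let $m\ge2$ and $n\ge1$. If
\begin{equation}\label{eq:exact}
P^m(x,\cdot)=(P^\star)^m(x,\cdot)=\mu\quad\text{for all }x\in\cX,
\end{equation}
then $d_{P_a}(n)\le r_m(n)$. Moreover, $r_m(n)$ is the supremum of $d_{P_a}(n)$ over the kernels satisfying \eqref{eq:exact} in each of the following classes:
\begin{enumerate}
\item random walks on finite groups,
\item linear Gaussian systems $\bx_{t+1}=F\bx_t+G\boldsymbol v_t$, where $F^m=0$, $G$ is invertible, and the $\boldsymbol v_t$ are independent standard Gaussian vectors.
\end{enumerate}
In particular, each class contains a kernel with $\tmix(P)\le m$, $\gap(P)\ge m^{-2}$, and $\tmix(P_a)>2^{m-1}$.
\end{proposition}

\begin{proof}
If $w$ has an $m$-run, then $P_w(x,\cdot)=\mu$ for all $x$. The upper bound now follows from \eqref{eq:words}.

For sharpness, we first find a kernel in each class which satisfies \eqref{eq:exact} and has a state $x_0$ such that
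\begin{equation}\label{eq:memory}
P_w(x_0,\cdot)\ne\mu\quad\text{for every non-empty word $w$ with no $m$-run.}
\end{equation}
Let $T$ be the $m\times m$ matrix with $T_{ik}=1$ for $i<k$ and $T_{ik}=0$ otherwise. Then $T^m=0$. For $1\le r<m$, the $(1,m)$ entry of $T^r$ and the $(m,1)$ entry of $(T^\top)^r$ are positive. All entries are non-negative, so any alternating product of such powers has a positive entry. Thus, a word in $T$ and $T^\top$ vanishes if and only if it has an $m$-run.

\emph{Groups.} Let $\Gamma$ be the symmetric group on $m+1$ symbols. Let $\Theta$ be its standard $m$-dimensional irreducible representation, written with real orthogonal matrices. For small $\epsilon>0$,
\[
p(g)=\frac{1+\epsilon\tr(T^\top\Theta(g))}{|\Gamma|}
\]
is a positive probability distribution. By the Schur orthogonality relations, its Fourier coefficient is $\frac\epsilon mT$ at $\Theta$ and zero at every other non-trivial irreducible representation. Let $P(x,y)=p(x^{-1}y)$. The step distribution of $P^\star$ is $g\mapsto p(g^{-1})$, which has the coefficient $\frac\epsilon mT^\top$ at $\Theta$. Convolution multiplies Fourier coefficients, so $P_w(x,\cdot)$ is uniform if and only if $w$ has an $m$-run.

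\emph{Linear Gaussian systems.} For a matrix $A$ with spectral norm less than $1$, let $Q_A(x,\cdot)$ be the Gaussian with mean $Ax$ and covariance $I-AA^\top$. The standard Gaussian is invariant, $Q_A^\star=Q_{A^\top}$, and $Q_AQ_B=Q_{BA}$. Let $P=Q_{T/m}$. Then $P_w=Q_A$ for a matrix $A$ which vanishes if and only if $w$ has an $m$-run. Thus \eqref{eq:exact} holds, and \eqref{eq:memory} holds with $x_0=0$.

In either case, let $\widetilde P=P^{\otimes D}$ be the kernel which moves $D$ independent copies simultaneously. It belongs to the same class, satisfies \eqref{eq:exact}, and has $\widetilde P_w=(P_w)^{\otimes D}$. For each word $w$ of length $n$ with no $m$-run, choose a set $A_w$ with $\eta_w=|P_w(x_0,A_w)-\mu(A_w)|>0$. Let $E\subset\cX^D$ be the set of points such that, for every such $w$, the fraction of coordinates in $A_w$ is within $\eta_w/2$ of $\mu(A_w)$. As $D\to\infty$, the law of large numbers gives $\mu^{\otimes D}(E)\to1$ and $\widetilde P_w((x_0,\ldots,x_0),E)\to0$ for each of these words. By \eqref{eq:words}, $\liminf_{D}d_{\widetilde P_a}(n)\ge r_m(n)$.

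The last claim follows from $r_m(2^{m-1})\ge1/2$ and from Lemma~\ref{lem:dirichlet}, since \eqref{eq:exact} implies that $\gap(P^m)=1$.
\end{proof}

\begin{example}
Proposition~\ref{prop:groups} also gives an exponential speed-up by lifting. Following the idea of \cite{dhn}, attach a sign to the state. Move by $P$ or $P^\star$ according to the sign, and then resample the sign uniformly with probability $1/m$. In stationarity, one step of the first coordinate is distributed as a step of $P_a$, so this is a lift of $P_a$ in the sense of \cite{clp}.

With probability at least $e^{-1}(1-e^{-1})$, there is no resampling in the first $m-1$ steps and at least one in the next $m$. On that event, \eqref{eq:exact} implies that the lifted chain is exactly stationary at time $2m$. So, the lift mixes in $O(m)$ steps, while $\tmix(P_a)$ can exceed $2^{m-1}$.
\end{example}

\subsection{A Flow Construction}\label{ss:flow}

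The chains in this subsection have a root which carries most of the stationary mass, so that mixing amounts to reaching the root. A state consists of a level and a counter. Under $P$, the counter increases until the root is reached. Under $P^\star$, it is usually reset, because most of the flow into each counter state comes directly from counter zero. A similar asymmetry appears in the winning streak chain \cite{levin}. Each attempt of $P_a$ to advance the counter uses up levels, and subdividing the first few edges slows this consumption to a rate of order $j^{-2}$.

\begin{lemma}\label{lem:flow}
Let $j$, $k$, $K$, and $N$ be positive integers such that
\begin{equation}\label{eq:parameters}
2K\le\max\{(3/2)^k,\ 2^k/j\}\qquad\text{and}\qquad N\ge5j\,4^k16^K.
\end{equation}
\begin{enumerate}
\item\label{it:fast} There is an $N\times N$ doubly stochastic matrix with $\tmix(P)\le k+5j$ and $\tmix(P_a)\ge Kj^2/80$.
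\item\label{it:lazy} For every real $s\ge1$, there is an $N\times N$ doubly stochastic matrix with $\tmix(P)\le16s(k+5j)$ and $\tmix(P_a)\ge sKj^2/80$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first build a chain with a non-uniform invariant measure, and make it doubly stochastic at the end.

\emph{The chain.} The \emph{junctions} are a root, $o$, and the pairs $(\ell,c)$ with $0\le\ell<K$ and $0\le c\le k$. Any symbol $(\ell,c)$ with $\ell\ge K$ or $c=k+1$ stands for $o$. Let $j_c=\lceil(3/4)^cj\rceil$. For each $0\le\ell<K$, introduce the following directed edges:
\[
\begin{array}{l|l|c|l}
\text{type}&\text{edge}&\text{length}&\text{flow}\\ \hline
\text{supply}&(\ell+1,0)\to(\ell,0)&j&\psi(\ell)=\big(\sum_{i=0}^{\ell}16^i\big)\big(\sum_{c=0}^k4^{-c}\big)\\[2pt]
\text{feeder}&(\ell,0)\to(\ell,c),\ \ 1\le c\le k&1&16^\ell4^{-c}\\[2pt]
\text{forward}&(\ell,c)\to(\ell+c+1,c+1),\ \ 0\le c\le k&j_c&\varphi(\ell,c)
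\end{array}
\]
Here $\varphi(\ell,c)=16^\ell4^{-c}+\varphi(\ell-c,c-1)$, and both $\varphi$ and $\psi$ vanish if an argument is negative. By these definitions, inflow equals outflow at every junction other than $o$, and hence also at $o$. We have
\begin{equation}\label{eq:flowBounds}
\begin{gathered}
16^\ell\le\psi(\ell)\le2\cdot16^\ell,\qquad\psi(\ell-1)\le\psi(\ell)/16,\\
\varphi(\ell,0)=16^\ell,\qquad\varphi(\ell,c)\le(1+4^{-c})16^\ell4^{-c}\quad\text{for }c\ge1.
\end{gathered}
\end{equation}
The last bound follows by induction: the ratio $\varphi(\ell-c,c-1)/(16^\ell4^{-c})$ is at most $1/4$ when $c=1$, and at most $5\cdot16^{-c}\le4^{-c}$ when $c\ge2$.

Replace each edge of length $r$ by a directed path of $r$ unit edges through $r-1$ new states, with the same flow on each unit edge. By \eqref{eq:flowBounds}, the total flow on unit edges is at most
\[
\sum_{\ell<K}16^\ell\Big(2j+\frac13+\frac53j\Big)\le\frac4{15}j16^K\le\frac1{17}4^{-k}N.
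\]
Add a loop at $o$ which brings the total to exactly $4^{-k}N$. Let $q(x,y)$ be the flow from $x$ to $y$, and let $q(x)=\sum_yq(x,y)=\sum_yq(y,x)$. Define $P(x,y)=q(x,y)/q(x)$. This chain is irreducible, $\mu(x)$ is proportional to $q(x)$, $\mu(o)\ge16/17$, and
\[
P_a(x,y)=\frac{q(x,y)+q(y,x)}{2q(x)}.
\]
Let $\btau$ denote the hitting time of $o$.

\emph{The mixing time of $P$.} Once the chain takes a feeder or forward edge, it moves deterministically to $o$. This takes at most $\sum_{c=0}^kj_c\le k+4j$ steps in total. From inside a supply edge, it reaches a junction $(\ell,0)$ in at most $j$ steps. There, it takes another supply edge with probability $\psi(\ell-1)/\psi(\ell)\le1/16$. So, from every initial state, $\btau\le k+5j$ with probability at least $15/16$.

Invariance gives $P^t(o,\cX\setminus\{o\})\le(1-\mu(o))/\mu(o)\le1/16$ for all $t$. By the strong Markov property, $P^{k+5j}(x,o)\ge7/8$ for all $x$. Two distributions which both give $o$ mass at least $3/4$ are within $1/4$ in total variation. Thus $\tmix(P)\le k+5j$.

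\emph{The mixing time of $P_a$.} Let $\theta=40/j^2$. We will construct a function $\Phi$ such that
\begin{equation}\label{eq:drift}
\Phi(0,0)=0,\qquad\Phi(o)=K,\qquad P_a\Phi(x)-\Phi(x)\le\theta\quad\text{for }x\ne o.
\end{equation}
Set $g_0=0$ and, for $c\ge1$, set
\[
h_c=\frac{(3/2)^c}{j},\qquad g_c=\frac{2^c}{j}+32h_c.
\]
The sequence $g_c$ is increasing, and we claim that
\begin{equation}\label{eq:counter}
(1+4^{-c})(c+1+g_{c+1}-g_c)\le j_cg_c\quad\text{for }c\ge1.
\end{equation}
Indeed, $g_{c+1}-g_c=g_c-16h_c\ge0$ and $j_ch_c\ge(9/8)^c\ge(c+1)/8$. These give
\[
c+1+g_{c+1}-g_c\le j_c(g_c-8h_c).
\]
Then \eqref{eq:counter} follows because $4^{-c}(g_c-8h_c)=2^{-c}/j+24\cdot4^{-c}h_c\le7h_c$.

Define $\Phi(o)=K$, and $\Phi(\ell,c)=\ell+g_c$ at the other junctions. On an edge of length $r$ between junctions $x$ and $y$, give the state at distance $i$ from $x$ the value
\[
\Phi(x)+\frac ir(\Phi(y)-\Phi(x))-\theta\,i(r-i).
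\]
Inside an edge, $P_a$ is a simple random walk, so $P_a\Phi-\Phi=\theta$ there. At a junction $x\ne o$, let $e$ range over the incoming and outgoing edges, with flow $q_e$, length $r_e$, and other endpoint $y_e$. Since $\sum_eq_e=2q(x)$, the inequality in \eqref{eq:drift} is equivalent to
\begin{equation}\label{eq:junction}
\sum_e\frac{q_e}{r_e}\big(\Phi(y_e)-\Phi(x)\big)\le\theta\sum_eq_er_e.
\end{equation}

First let $x=(\ell,c)$ with $c\ge1$, and divide \eqref{eq:junction} by $16^\ell4^{-c}$. On the left, the feeder edge contributes $-g_c$. The incoming forward edge, if there is one, contributes a negative amount. If $c<k$, then $\Phi$ increases by at most $c+1+g_{c+1}-g_c$ between the ends of the outgoing forward edge. This remains true if the edge ends at $o$, since then $K\le\ell+c+1$. By \eqref{eq:flowBounds} and \eqref{eq:counter}, this edge contributes at most $g_c$. If $c=k$, it contributes at most $2K/j_k$, and this is at most $g_k$ because
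\[
j_kg_k\ge\max\{(3/2)^k,2^k/j\}\ge2K.
\]
So, the left side of \eqref{eq:junction} is non-positive.

Now let $x=(\ell,0)$, and divide \eqref{eq:junction} by $16^\ell$. The incoming supply edge contributes at most $2/j$. The outgoing supply edge, if there is one, contributes a negative amount. The forward edge contributes at most $(1+g_1)/j\le51/j$, and the feeders contribute at most $\sum_{c\ge1}4^{-c}g_c\le21/j$. Thus the left side is at most $74/j$. The incoming supply edge and the forward edge show that the right side is at least $2j\theta=80/j$. This proves \eqref{eq:drift}.

For the chain $P_a$ started at $(0,0)$, optional stopping and \eqref{eq:drift} give $\bbE[\btau]\ge K/\theta$. On the other hand, if $t=\tmix(P_a)$, then $P_a^t(x,o)\ge\mu(o)-1/4\ge1/2$ for all $x$, so that $\bbE[\btau]\le2t$. Thus $\tmix(P_a)\ge Kj^2/80$.

\emph{Slowing down.} For item~\ref{it:lazy}, replace $P$ by $(1-s^{-1})I+s^{-1}P$. The reversibilization changes in the same way, so its expected hitting times are multiplied by $s$. This gives the lower bound. The time needed to make $k+5j$ moves of the original kernel has mean $s(k+5j)$, so it exceeds $16s(k+5j)$ with probability at most $1/16$. As before, the chain is then at $o$ at time $\lfloor16s(k+5j)\rfloor$ with probability at least $13/16$. This gives the upper bound.

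\emph{Making the chain doubly stochastic.} The numbers $n(x)=4^kq(x)$ are positive integers which sum to $N$. Split each state $x$ into $n(x)$ copies, and set $\widehat P((x,i),(y,i'))=P(x,y)/n(y)$. This matrix is doubly stochastic, and its transpose has entries $P^\star(x,y)/n(y)$. Hence, for $t\ge1$, the entries of $\widehat P^t$ and $\widehat P_a^t$ are $P^t(x,y)/n(y)$ and $P_a^t(x,y)/n(y)$, respectively. Both mixing times are therefore unchanged.
\end{proof}

\subsection{The Worst-Case Mixing Time}\label{ss:main}

Let $M(m,N)$ be the largest value of $\tmix(P_a)$ over all $N\times N$ doubly stochastic matrices with $\tmix(P)\le m$. The following is the main result of the paper.

\begin{proposition}\label{prop:main}
For all integers $m\ge1$ and $N\ge2$,
\begin{equation}\label{eq:main}
M(m,N)\asymp\min\Big\{mN,\ \min_{0\le j\le m}\big(j^2\log(2+N/m)+2^{m-j}\big)\Big\}.
\end{equation}
\end{proposition}

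\begin{proof}
Let $L=\log(2+N/m)$, and let $B$ denote the right side of \eqref{eq:main}.

\emph{Upper bound.} Proposition~\ref{prop:nash} gives $M(m,N)\le64mN$. It also shows that $\nu=P_a^{m^2}(x,\cdot)$ has $H(\nu)\le4L$. Applying \eqref{eq:upper} to $\nu$ gives, for each $0\le j\le m$,
\[
M(m,N)\le m^2+4096j^2L+64\cdot2^{m-j}.
\]
Since $m^2\le2j^2+2(m-j)^2\lesssim j^2L+2^{m-j}$, we get $M(m,N)\lesssim B$.

\emph{Lower bound.} We first show that
\begin{equation}\label{eq:smallN}
M(m,N)\gtrsim m\min\{m,N\}.
\end{equation}
Let $\Pi$ be the matrix with all entries $1/N$. The symmetric matrix $P=4^{-1/m}I+(1-4^{-1/m})\Pi$ has $d_P(n)=(1-1/N)4^{-n/m}$, so its mixing time lies between $m/2$ and $m$. This proves \eqref{eq:smallN} when $\min\{m,N\}<1280$. Otherwise, \eqref{eq:smallN} follows from item~\ref{it:lazy} of Lemma~\ref{lem:flow} with
\[
K=1,\qquad k=2,\qquad j=\lfloor\min\{m,N\}/1280\rfloor,\qquad s=m/(112j).
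\]

If $N<256m$, then $B\le\min\{mN,m^2L+1\}\lesssim m\min\{m,N\}$, and \eqref{eq:smallN} suffices. If $m<6$, then $B\le32$ and there is nothing to prove. So, assume that $N\ge256m$ and $m\ge6$, and let $K_0=\lfloor\log_{256}(N/m)\rfloor$. Then $K_0\ge1$ and $L\lesssim K_0$. We claim that for positive integers $j$ and $K$,
\begin{equation}\label{eq:largeN}
K\le\min\{K_0,2^{m-6j}\}\quad\implies\quad M(m,N)\ge Kj^2/80.
\end{equation}
The hypothesis forces $m\ge6j$, so $k=\min\{2K,m-5j\}$ is positive. The first condition of \eqref{eq:parameters} holds because $(3/2)^{2K}\ge2K$ and $2^{m-5j}/j\ge2^jK/j\ge2K$. The second holds because $5j4^k16^K\le m\,256^K\le N$. Since $k+5j\le m$, item~\ref{it:fast} of Lemma~\ref{lem:flow} proves \eqref{eq:largeN}.

If $K_0>2^{m-6}$, take $j=1$ and $K=2^{m-6}$ to get $M(m,N)\gtrsim2^m\ge B$. Otherwise, take $K=K_0$ and let $j\ge1$ be the largest integer with $K_0\le2^{m-6j}$. The integer $i=\min\{m,6j+6\}$ satisfies $i\le12j$ and $2^{m-i}\le K_0$. Thus
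\[
B\le i^2L+2^{m-i}\lesssim K_0j^2\lesssim M(m,N).\qedhere
\]
\end{proof}

Evaluating the minimum in \eqref{eq:main} gives four regimes:
\[
M(m,N)\asymp
\begin{cases}
mN&\text{if }N\le m,\\
m^2\log(2N/m)&\text{if }N\ge m\text{ and }\log N\le2^{m/2},\\
(1+m-\log_2\log N)^2\log N&\text{if }2^{m/2}\le\log N\le2^m,\\
2^m&\text{if }\log N\ge2^m.
\end{cases}
\]
For example, a doubly stochastic matrix can mix in $O(\log\log N)$ steps while its symmetric part needs order $(\log\log N)^2\log N$ steps. The proposition also shows that the bound \eqref{eq:upperFinite}, which allows any invariant measure, is optimal up to a constant when $1/\mu_{\min}\ge m^2$.

\section{$V$-Uniformly Geometrically Ergodic Markov Chains}\label{sec:geometric}

Proposition~\ref{prop:upper} shows that uniform geometric ergodicity passes from $P$ to $P_a$. When $P$ is only $V$-uniformly geometrically ergodic, $P_a$ may have no spectral gap \cite[Section 5]{lamperski}. In this section, we find the rate of convergence which survives.

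For a kernel $Q$ which preserves $\mu$, let
\[
\beta_Q(n)=\int\mu(dx)\|Q^n(x,\cdot)-\mu\|_{\TV}.
\]
If $P$ is $V$-uniformly geometrically ergodic, then $\|P^n(x,\cdot)-\mu\|_{\TV}\le CV(x)e^{-\kappa n}$ for some $\kappa>0$, and $\mu V<\infty$. See \cite{meyn}. So, for some $B\ge1$,
\begin{equation}\label{eq:geometric}
\beta_P(n)\le Be^{-\kappa n}\quad\text{for all }n\ge0.
\end{equation}

The proof below combines a splitting argument with a weak Poincar\'e inequality in the sense of \cite{rockner,andrieu}. The exponent $1/3$ arises from the same type of recursion as in Varopoulos's bound for groups of exponential growth \cite{vsc}.

\begin{lemma}\label{lem:recursion}
Let $U$ be non-decreasing on $[0,1]$ and positive on $(0,1]$, with $U(0)=0$ and $U(v)\sim Av/\log^2(1/v)$ as $v\to0$, where $A>0$. If $v_n\in[0,1]$ and $v_{n+1}\le v_n-U(v_n)$, then
\[
v_n\le\exp\big(-(1-o(1))(3An)^{1/3}\big),
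\]
where the $o(1)$ term depends only on $U$ and $n$.
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1)$, and choose $\bar v<1$ so that $U(v)\ge(1-\epsilon)Av/\log^2(1/v)$ on $(0,\bar v]$. We have $v_n\le\bar v$ once $n\ge1/U(\bar v)$. From then on, as long as $v_n>0$, the numbers $s_n=\log(1/v_n)$ satisfy $s_{n+1}-s_n\ge U(v_n)/v_n\ge(1-\epsilon)A/s_n^2$. Thus $s_{n+1}^3-s_n^3\ge3(1-\epsilon)A$, and the result follows by summing.
\end{proof}

\begin{proposition}\label{prop:geometric}
Let $\kappa>0$.
\begin{enumerate}
\item\label{it:stretchUpper} If $P$ satisfies \eqref{eq:geometric}, then $\beta_{P_a}(n)\le\exp\big(-\frac14(\kappa^2n)^{1/3}\big)$ for all sufficiently large $n$.
\item\label{it:stretchLower} There is a $V$-uniformly geometrically ergodic chain on a countable space which satisfies \eqref{eq:geometric} and has $\beta_{P_a}(n)\ge\exp\big(-4(\kappa^2n)^{1/3}\big)$ for all sufficiently large $n$.
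\end{enumerate}
\end{proposition}

\begin{proof}
Item~\ref{it:stretchUpper}: Let $f:\cX\to[0,1]$ have variance $v>0$, and let $t=t(v)=\lceil\log(2B/v)/(2\kappa)\rceil$. Then
\[
\langle f-\mu f,P^{2t}f-\mu f\rangle\le\beta_P(2t)\le v/2,
\]
so $\cE_{P^{2t}}(f)\ge v/2$. The two items of Lemma~\ref{lem:dirichlet} give
\begin{equation}\label{eq:weakPoincare}
\var(f)-\var(P_af)\ge W(v):=\frac v{4t(v)^2}.
\end{equation}
Set $W(0)=0$. The function $W$ is increasing, and $W(v)\sim\kappa^2v/\log^2(1/v)$. Lemma~\ref{lem:recursion} implies that
\begin{equation}\label{eq:alpha}
\alpha(n):=\sup_{0\le f\le1}\|P_a^nf-\mu f\|\le\exp\big(-(\tfrac12-o(1))(3\kappa^2n)^{1/3}\big).
\end{equation}

This controls initial distributions with bounded densities. To handle point masses, fix $r\ge1$ with $\beta_P(r)\le1/2$. Let $h(x,y)$ be the minimum of $1$ and a jointly measurable density of the absolutely continuous part of $P^r(x,\cdot)$ with respect to $\mu$. Then $\int h(x,y)\mu(dy)=1-\|P^r(x,\cdot)-\mu\|_{\TV}$. So, the function $g(y)=\int\mu(dx)h(x,y)$ takes values in $[0,1]$ and has $\mu g\ge1/2$. Define
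\[
S(x,dy)=2^{-r}h(x,y)\mu(dy),\qquad R=P_a^r-S.
\]
By \eqref{eq:crude}, $R$ is a non-negative, substochastic kernel.

Let $f:\cX\to[0,1]$, and now set $v=\|f\|^2$. Since $Rf$ and $Sf$ are non-negative, we have $\|Rf\|^2+\|Sf\|^2\le\|P_a^rf\|^2$. Hence
\[
v-\|Rf\|^2\ge\var(f)-\var(P_a^rf)+\|Sf\|^2.
\]
We bound the right side in three cases.
\begin{itemize}
\item If $\var(P_a^rf)\ge v/8$, then $r$ applications of \eqref{eq:weakPoincare} show that it is at least $rW(v/8)$.
\item If $\var(P_a^rf)<v/8$ and $\var(f)\ge v/4$, then it is at least $v/8$.
\item If $\var(f)<v/4$, then $\mu f\ge\sqrt{3v}/2$. Using $\var(g)\le1/4$ gives
\[
2^r\|Sf\|\ge\mu(gf)\ge(\mu g)(\mu f)-\sqrt{\var(g)\var(f)}\ge\frac{\sqrt3-1}4\sqrt v\ge\frac{\sqrt v}6.
\]
\end{itemize}
In all cases, $\|Rf\|^2\le v-U(v)$, where $U(v)=\min\{rW(v/8),4^{-r}v/36\}$. Lemma~\ref{lem:recursion}, with $A=r\kappa^2/8$, shows that as $s\to\infty$,
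\begin{equation}\label{eq:remainder}
\mu R^s\ones\le\|R^s\ones\|\le\exp\big(-(\tfrac12-o(1))(3\kappa^2rs/8)^{1/3}\big).
\end{equation}

Decomposing according to the first use of $S$ gives
\[
P_a^{rs}=R^s+\sum_{i=0}^{s-1}R^iSP_a^{r(s-1-i)}.
\]
Every row of every term in the sum is a measure bounded above by $\mu$. Thus $P_a^{rs}(x,\cdot)=R^s(x,\cdot)+f_x\mu$, where $0\le f_x\le s$ and $\mu f_x=1-R^s\ones(x)$. Since $P_a$ is self-adjoint, it follows that for $n\ge rs$,
\[
\|P_a^n(x,\cdot)-\mu\|_{\TV}\le R^s\ones(x)+s\,\alpha(n-rs).
\]
Take $s=\lfloor n/(2r)\rfloor$, integrate over $\mu(dx)$, and apply \eqref{eq:alpha} and \eqref{eq:remainder}. The claim follows because $\frac12(3/16)^{1/3}>\frac14$.

Item~\ref{it:stretchLower}: We use the chain from \cite[Section 5]{lamperski}, with its parameter $1/2$ replaced by $\rho=e^{-\lambda}$, where $\lambda=5\kappa/4$. The states are $0$ and the pairs $(\ell,b)$ with $1\le b\le\ell$. At $0$, the chain stays with probability $1-\rho$, and moves to $(\ell,\ell)$ with probability $(1-\rho)\rho^\ell$. From $(\ell,b)$ it moves to $(\ell,b-1)$, where $(\ell,0)$ stands for $0$. The invariant measure is given by $\mu(0)=1-\rho$ and $\mu(\ell,b)=(1-\rho)^2\rho^\ell$.

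Let $V(\ell,b)=e^{\kappa b}$, so that $V(0)=1$. Since $\lambda>\kappa$, both $\mu V$ and $PV(0)$ are finite, while $PV=e^{-\kappa}V$ away from $0$. The chain is irreducible and aperiodic, so this drift condition makes it $V$-uniformly geometrically ergodic \cite{meyn}.

To check \eqref{eq:geometric}, note that the return time to $0$ is geometric. So, after the first visit to $0$, the later visits are the successes in independent trials with success probability $1-\rho$. The current state is determined by the nearest visits in the past and the future. A stationary chain is obtained in the same way from a two-sided sequence of trials. Couple it with the chain started at $x=(\ell,b)$ by using the same trials after time $b$. The two chains agree at time $n$ if there is a success in $(b,n]$. Thus
\[
\|P^n(x,\cdot)-\mu\|_{\TV}\le\min\{1,\rho^{n-b}\}\le V(x)e^{-\kappa n},
\]
which gives \eqref{eq:geometric}.

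Let $A_\ell=\{(\ell,1),\ldots,(\ell,\ell)\}$. The restriction of $P_a$ to $A_\ell$ is a simple random walk killed at both ends, which has spectral radius $\cos(\pi/(\ell+1))$. So, some $x\in A_\ell$ has $P_a^n(x,A_\ell)\ge\cos^n(\pi/(\ell+1))$, and therefore
\[
\beta_{P_a}(n)\ge(1-\rho)^2\rho^\ell\left(\cos^n\Big(\frac\pi{\ell+1}\Big)-\ell\rho^\ell\right).
\]
Choose $\ell=\lceil(\pi^2n/\lambda)^{1/3}\rceil$. Then the cosine term equals $\exp(-(\frac12+o(1))\lambda\ell)$, which dominates $\ell\rho^\ell$. It follows that
\[
\beta_{P_a}(n)\ge\exp\big(-(\tfrac32+o(1))(\pi^2\lambda^2n)^{1/3}\big).
\]
Since $\frac32(5\pi/4)^{2/3}<4$, the proof is complete.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined how much convergence in total variation can be lost by passing from a Markov kernel to its additive reversibilization. For doubly stochastic matrices, the worst case is given by \eqref{eq:main}, and it reaches the exponential order suggested by \eqref{eq:crude}. For $V$-uniformly geometrically ergodic chains, a rate of $e^{-\kappa n}$ becomes, in the worst case, a rate of $\exp(-c(\kappa^2n)^{1/3})$.

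The optimal constants in these two results remain open. Also, Proposition~\ref{prop:groups} does not control the size of the group or the dimension of the Gaussian system. Finding the analogue of \eqref{eq:main} within each of these classes is a natural next problem.

\end{document}
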